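\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\face}[2]{\langle #1\,;\,#2\rangle}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cA}{\mathcal{A}}

\begin{document}

\title{Ultra valuations from few conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lehmann proved that a real valuation on $n$ items satisfies his exchange property iff it
satisfies a list of $\binom n3 2^{n-3}$ local ultrametric conditions.
This paper shows that almost all of those conditions can be dropped.
The shortest fixed sublist that still implies the exchange property has
$(1+o(1))\,n^2 2^n/24$ members, a fraction $(2+o(1))/n$ of the list.
No characterization by conditions that each involve a bounded number of values improves on
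the order $n^2 2^n$.
The sublists that remain sufficient on every subset of the items are characterized, and
their least size is found exactly.
A random sublist becomes sufficient at density $1/2$.
The same sublists characterize substitutes valuations among submodular ones.
For real valuated matroids of rank $k$ with uniform support, at most
$\frac13k(n-k)\binom nk$ of the three-term relations are needed.
\end{abstract}

\section{Introduction} \label{sec:intro}
In Economics and in discrete optimization, well-behaved set functions usually have two
descriptions. A global one compares bundles that may be far apart, and it is the one used in
proofs. A local one compares bundles that differ in a few items, and it is the one that gets
verified.

Reijnierse, van Gellekom and Potters~\cite{RGP} gave a local description of the substitutes
valuations of Kelso and Crawford~\cite{KC}; see also Lehmann, Lehmann and Nisan~\cite{LLN}.
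Lehmann~\cite{L} isolated its main ingredient, the {\bf Ultra} property, which imposes one
condition for every bundle and every three items outside it.
His main theorem is that {\bf Ultra} is equivalent to a global property, {\bf Exchange}, and
to the property by which Dress and Terhalle~\cite{DT} characterized the success of the greedy
algorithm. He called the valuations concerned ultra valuations.
Feldman and Yashin~\cite{FY} have since used them in contract design.

In tropical geometry the same conditions are called three-term incidence relations, and ultra
valuations are the finite points of the complete flag Dressian of Brandt, Eur and
Zhang~\cite{BEZ}.
It is known that the incidence relations imply the three-term relations of the valuated
matroids of Dress and Wenzel~\cite{DW}: see Lemma~9 of~\cite{L}, Fink and
Moci~\cite[Lemma~6.5]{FM}, and Joswig, Loho, Luber and Olarte~\cite[Theorem~10]{JLLO}.
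On the global side, Murota~\cite{M} showed that substitutes valuations allow several items to
be exchanged at once. The local descriptions in these works keep every incidence relation.
To our knowledge, the number of them that is really needed has not been determined.

Here that number is determined asymptotically. Of the $\binom n3 2^{n-3}$ conditions assumed
in Lehmann's theorem, a suitable set of
\[
(1+o(1))\,\frac{n^2\,2^n}{24}
\]
already implies {\bf Exchange}, and no set of fewer than $((n^2-n-4)2^n+8)/24$ does
(Theorem~\ref{the:main}).
The set is fixed in advance and serves for all valuations. The result is therefore about
axioms, and our lower bounds do not concern algorithms that adapt to the values they see.
As in~\cite{L}, all values are finite real numbers.

Some of our tools come from the study of tight hypergraphs, by Arocha, Bracho and
Neumann-Lara~\cite{ABN}, Diao, Liu, Rautenbach and Zhao~\cite{DLRZ}, Arocha and
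Tey~\cite{AT}, and Bujt\'as and Tuza~\cite{BT}.
From that literature we take the idea of a lower bound by connectivity, and that of selecting
triples by a sum of labels.
Tight hypergraphs alone give twice the optimal number of conditions.
Most of our effort goes into removing this factor.

\section{Basic notions and notations} \label{sec:basic}
The set of items is $\Omega$, with $n=|\Omega|\ge3$. Its subsets are bundles, and a valuation
is any function $v:2^\Omega\to\mathbb R$. We write $A+x$ and $A-x$ for the addition and the
removal of one item.

Three real numbers are {\em balanced} if their maximum is attained at least twice.
The expression $[a_1,a_2,a_3]$ is the assertion that they are balanced.
We shall often use the following remark:
\begin{equation} \label{eq:transfer}
\begin{gathered}
\text{if } [a_1,a_2,a_3] \text{ and } a_3<r, \text{ then}\\
a_1<r \Leftrightarrow a_2<r \quad\text{and}\quad a_1=r\Leftrightarrow a_2=r .
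\end{gathered}
\end{equation}

For disjoint $S$ and $D$, the {\em face} $\face SD$ consists of the bundles $A$ with
$S\subseteq A\subseteq S\cup D$. Its {\em base} is $S$, its {\em top} is $S\cup D$ and its
{\em directions} are the items of $D$. A $k$-face has $k$ directions.
A {\em square} is a $2$-face and a {\em cube} is a $3$-face.

\begin{definition}
The {\em sums} of the cube $\face S{x,y,z}$ are
\[
\begin{gathered}
v(S+x)+v(S+y+z),\qquad v(S+y)+v(S+x+z),\\ v(S+z)+v(S+x+y).
\end{gathered}
\]
The cube is {\em sound} if its sums are balanced, and {\em faulty} otherwise.
The valuation $v$ satisfies {\bf Ultra}, or is an ultra valuation, if all cubes are sound.
\end{definition}

Let $c_S(x,y)=v(S+x+y)+v(S)-v(S+x)-v(S+y)$ be the complementarity of $x$ and $y$ given $S$.
Up to a common constant, the three sums are $c_S(y,z)$, $c_S(x,z)$ and $c_S(x,y)$.
Our definition therefore agrees with that of~\cite{L}.
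Theorem~2 of~\cite{L} says that {\bf Ultra} is equivalent to:

\medskip\noindent
{\bf Exchange} \ If $|A|\le|B|$ and $x\in A-B$, then some $y\in B-A$ satisfies
\[
v(A)+v(B)\le v(A-x+y)+v(B-y+x).
\]

\begin{definition}
A valuation {\em passes} a family $\cF$ of cubes if every cube of $\cF$ is sound.
The family is a {\em test} if every valuation that passes it satisfies {\bf Exchange} or,
equivalently, {\bf Ultra}.
\end{definition}

The {\em dual} of $v$ is $A\mapsto v(\Omega-A)$. Complementation exchanges bases and tops and
preserves the sums of cubes.

\section{Plan of this paper} \label{sec:plan}
Section~\ref{sec:faults} shows that a faulty cube is always accompanied by others.
Section~\ref{sec:hereditary} characterizes the tests that survive restriction to fewer items.
Section~\ref{sec:lower} bounds the size of any test from below.
Sections~\ref{sec:pivots} and~\ref{sec:design} contain the main technical work, and
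Section~\ref{sec:main} uses them to build a test that asymptotically meets the bound.
Section~\ref{sec:random} treats random families.
Section~\ref{sec:subst} turns to substitutes valuations and valuated matroids, and
Section~\ref{sec:conclusion} lists open questions.
Appendix~\ref{app:lemmas} holds four technical lemmas, which depend on nothing else in the
paper. Appendix~\ref{app:random} holds the probabilistic estimates.

\section{Faults are never isolated} \label{sec:faults}
A $4$-face $\face S{w,x,y,z}$ contains eight cubes. Four {\em lower} cubes share its base and
four {\em upper} cubes share its top. Its {\em middle sums} are $v(S+w+x)+v(S+y+z)$ and the
two numbers given by the other pairings of its directions.

\begin{lemma} \label{le:4face}
If all four lower cubes of a $4$-face are sound, its middle sums are balanced.
If exactly three are sound, the middle sums are not balanced.
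The same holds for the upper cubes.
Consequently no $4$-face contains exactly one faulty cube.
\end{lemma}
The first assertion is Lemma~9 of~\cite{L}.
\begin{proof}
Apply Lemma~\ref{le:four} to $c_S$, and use duality for the upper cubes.
If there were exactly one faulty cube, the middle sums would be both balanced and unbalanced.
\end{proof}

\begin{theorem} \label{the:isolated}
A valuation with at most $n-3$ faulty cubes has none, and $n-3$ cannot be replaced by $n-2$.
Every square is contained in some cube of every test.
\end{theorem}
\begin{proof}
A faulty cube lies in $n-3$ different $4$-faces, no two of which share any other cube.
Each contains a second faulty cube, so there are at least $n-2$ faulty cubes.
The other claims follow from Lemma~\ref{le:square}, which gives a valuation whose faulty cubes
are the $n-2$ cubes containing a prescribed square.
\end{proof}

The same valuation limits every local description of ultra valuations, whatever its form.

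\begin{theorem} \label{the:any}
Suppose the ultra valuations are exactly the valuations that satisfy a list of conditions,
each depending only on the values of at most $L$ fixed bundles, $L\ge 2$.
Then the list has at least $\binom n2 2^{n-2}/\binom L2$ members.
\end{theorem}
\begin{proof}
For every square $\face S{x,y}$, Lemma~\ref{le:square} gives a valuation that is not ultra,
but can be made ultra by a change at $S+x$ alone, and also by a change at $S+y$ alone.
A condition that rejects it must involve both bundles.
There are $\binom n2 2^{n-2}$ such pairs of bundles.
\end{proof}

\section{Hereditary tests} \label{sec:hereditary}
An agent may be offered only some of the items. It is then natural to ask that the conditions
concerning those items be enough.

\begin{definition}
A family $\cF$ is a {\em hereditary test} if, for every $W\subseteq\Omega$, its cubes with top
contained in $W$ form a test for the valuations on $W$.
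\end{definition}

Given a partition of a set $U$ into three non-empty parts, a triple is {\em rainbow} if it
meets all three. A family of triples of $U$ is {\em tight} if it contains a rainbow triple for
every such partition. For example, the triples through a fixed element form a tight family.
The least size of a tight family on $m\ge3$ elements is $\lceil m(m-2)/3\rceil$,
see~\cite{DLRZ,AT}.
Let $\cF_U$ be the family of direction sets of those cubes of $\cF$ whose top is $U$.

\begin{theorem} \label{the:hereditary}
A family $\cF$ is a hereditary test iff $\cF_U$ is tight for every $U$ with $|U|\ge3$.
The least size of a hereditary test is therefore
\[
\sum_{m=3}^n\binom nm\left\lceil \frac{m(m-2)}3\right\rceil=(1+o(1))\,\frac{n^2\,2^n}{12}.
\]
\end{theorem}
\begin{proof}
Put $d_U(x,y)=c_{U-x-y}(x,y)$. Up to a common constant, the sums of the cube with top $U$ and
directions $x,y,z$ are $d_U(x,y)$, $d_U(x,z)$ and $d_U(y,z)$.

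Let $v$ be a valuation on $W$ that is not ultra, and let $U$ be minimal, under inclusion,
among the tops of its faulty cubes. In a $4$-face with top $U$ all lower cubes are sound, so
the middle sums are balanced. This is the four-point condition of Appendix~\ref{app:lemmas}
for $d_U$. Lemma~\ref{le:partition} now shows:
\begin{equation} \label{eq:rainbow}
\begin{gathered}
\text{for some partition of $U$ into three non-empty parts,}\\
\text{every cube with top $U$ and rainbow directions is faulty.}
\end{gathered}
\end{equation}
If $\cF_U$ is tight, one of these cubes is in $\cF$.

Conversely, suppose $\cF_U$ has no rainbow triple for the partition $X,Y,Z$.
On the subsets of $U$ consider $-|A\cap X|^2-|A\cap Y|^2$.
Its complementarities are $-2$ within $X$ and within $Y$, and $0$ otherwise, so it is ultra.
Add $1$ to its value at $U-z$ for every $z\in Z$. Only cubes with top $U$ are affected.
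Now $d_U$ is $-2$ within each part, $0$ between $X$ and $Y$, and $-1$ between $Z$ and the
other parts. The faulty cubes are exactly the rainbow cubes with top $U$, and none is in $\cF$.
\end{proof}

\section{A lower bound for all tests} \label{sec:lower}
\begin{theorem} \label{the:lower}
Every test has at least $((n^2-n-4)2^n+8)/24$ cubes.
\end{theorem}
\begin{proof}
Let $\cF$ be a test and $T$ a bundle of size $k$, $0<k<n$.
The value $v(T)$ occurs in the sums of two kinds of cubes,
\[
\face{T-i}{i,j,j'}\quad\text{and}\quad\face{T-i-i'}{i,i',j},
\qquad i,i'\in T,\ \ j,j'\notin T .
\]
Regard the first as an edge between $(i,j)$ and $(i,j')$, and the second as an edge between
$(i,j)$ and $(i',j)$. These edges form a connected graph on $T\times(\Omega-T)$.
We claim that those in $\cF$ already connect all its vertices.

If not, choose $\lambda_{ij}\in\{1,2\}$, not all equal, but equal at the two ends of every
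edge in $\cF$. Take the ultra valuation given by Lemma~\ref{le:minors}.
In each of the cubes above, the two sums that do not involve $T$ are $0$.
The sum that involves $T$ is $0$ if $\lambda$ differs at the two ends of the edge, and at most
$-1$ otherwise. Raise the value of $T$ by $1$. The faulty cubes are then exactly the edges on
which $\lambda$ is not constant. There are some, and none is in $\cF$, a contradiction.

So $v(T)$ occurs in at least $k(n-k)-1$ cubes of $\cF$. Each cube involves six values, and
summing over $T$ gives $6|\cF|\ge n(n-1)2^{n-2}-(2^n-2)$.
\end{proof}

This is about half the size found in Theorem~\ref{the:hereditary}.
There, a cube certifies its three larger bundles once its three smaller ones are known to be in
order. To meet the bound, one must let it work for all six together.

\section{Two pivots} \label{sec:pivots}
In this section the items are those of a set $Q$ and two more, $p$ and $q$, the {\em pivots}.
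The bundles $A+p$ with $A\subseteq Q$ are {\em central}.

\begin{definition}
A valuation $v$ on $Q+p+q$ is {\em prepared} if every cube without a central bundle is sound,
and so is every cube that has both pivots as directions.
\end{definition}

Let $v$ be prepared. For $A\subseteq Q$ put
\[
\begin{aligned}
b(A)&=v(A+q), & \Delta(A)&=v(A+p)-b(A),\\
\alpha(A)&=v(A+p+q)-b(A),\quad & \beta(A)&=v(A)-b(A).
\end{aligned}
\]
The {\em profile} of a square $\face S{x,y}$ of $Q$ consists of $\Delta(S+x)$, $\Delta(S+y)$ and
\[
v(S+p+q)+v(S+x+y)-b(S+x)-b(S+y).
\]
The square is {\em bad} if its profile is not balanced.
Up to a constant, the profile is the list of middle sums of $\face S{x,y,p,q}$.
Three lower cubes of this $4$-face are sound by assumption, and Lemma~\ref{le:4face} gives:
\begin{equation} \label{eq:bad}
\face S{x,y}\text{ is bad iff }\face S{x,y,p}\text{ is faulty.}
\end{equation}
If there are bad squares, let $r$ be the largest number in any of their profiles.
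A square is {\em critical} if one entry of its profile equals $r$ and the other two are smaller.

\begin{lemma} \label{le:spread}
Let $v$ be prepared and $N\subseteq U\subseteq Q$. Suppose some square with top $U$ and
directions in $N$ is critical. Then there are disjoint non-empty $X,Y\subseteq N$ such that:
\begin{enumerate}
\item for all $x\in X$, $y\in Y$, the square with top $U$ and directions $x,y$ is critical;
\item if $z\in N-(X\cup Y)$ and, for {\em some} $x\in X$, $y\in Y$, the cube with top $U+p$ and
directions $x,y,z$ is sound, then, for {\em all} $x\in X$, $y\in Y$, the square with top $U-z$
and directions $x,y$ is critical.
\end{enumerate}
The same holds for $N\subseteq Q-S$, with the tops $U$, $U+p$, $U-z$ replaced by the bases
$S$, $S+p$, $S+z$.
\end{lemma}
Thus a cube can fail to detect a critical square only at a price: the whole rectangle
$X\times Y$ of critical squares is reproduced one level away.
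\begin{proof}
Passing to the dual and then exchanging the names of $p$ and $q$ preserves central bundles,
preparedness and profiles. It is therefore enough to treat tops.

Adding a multiple of $A\mapsto 1-|A\cap\{p,q\}|$ to $v$ changes neither soundness nor profiles,
so we may assume $\beta(U)=0$. Subscripts will list items removed from $U$: for instance
$\Delta_x=\Delta(U-x)$ and $\alpha_{xy}=\alpha(U-x-y)$. Define also
\[
c_{xy}=b(U)+b(U-x-y)-b(U-x)-b(U-y),\qquad g_{xy}=\alpha_{xy}+c_{xy}.
\]
The square with top $U$ and directions $x,y$ has profile $(\Delta_x,\Delta_y,g_{xy})$.
For distinct $x,y,z\in U$ we have
\begin{gather}
[\beta_x,\ \beta_y,\ c_{xy}], \label{eq:R1}\\
[\Delta_{xy},\ \Delta_x,\ \alpha_{xy}+\beta_x], \label{eq:R2}\\
[g_{xy},\ g_{xz},\ g_{yz}]. \label{eq:R3}
\end{gather}
Indeed, up to constants, these are the sums of $\face{U-x-y}{x,y,q}$, the sums of
$\face{U-x-y}{y,p,q}$, and the middle sums of $\face{U-x-y-z+q}{x,y,z,p}$.
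The two cubes are sound, and the $4$-face has no central bundle.

{\em Step 1: if the square with top $U$ and directions $x,y$ is bad, then}
\begin{equation} \label{eq:step1}
\beta_x=\beta_y\quad\text{and}\quad\Delta_{xy}=\alpha_{xy}+\beta_x .
\end{equation}
Suppose $\beta_x>\beta_y$. Then $c_{xy}=\beta_x$ by~(\ref{eq:R1}), and~(\ref{eq:R2}) gives
\[
[\Delta_{xy},\Delta_x,g_{xy}]\quad\text{and}\quad[\Delta_{xy},\Delta_y,g_{xy}+\beta_y-\beta_x].
\]
The unique maximum of the profile is an entry of one of these lists and forces $\Delta_{xy}$ to
equal it. Then $\Delta_{xy}$ is the unique maximum of the other list, a contradiction.
By symmetry $\beta_x=\beta_y$, and so $\alpha_{xy}+\beta_x\ge g_{xy}$ by~(\ref{eq:R1}).
If $\Delta_{xy}$ and $\alpha_{xy}+\beta_x$ were different, (\ref{eq:R2}) would make both
$\Delta_x$ and $\Delta_y$ equal to the larger of them, and the profile would be balanced.

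{\em Step 2: the sets $X$ and $Y$.}
By~(\ref{eq:R3}), the relation ``$x=y$ or $g_{xy}<r$'' is an equivalence on $N$.
Let $B=\{x\in N:\Delta_x<r\}$.

Case I: some class $C$ meets both $B$ and $N-B$. Take $X=C-B$ and $Y=C\cap B$.

Case II: there is no such class. Then the directions of the given critical square lie in $B$
and in different classes. Take for $X$ one class contained in $B$, and let $Y=B-X$.

In both cases, for $x\in X$ and $y\in Y$, exactly two entries of the profile are below $r$.
The square is bad, and its third entry equals $r$ by the maximality of $r$.
This proves claim~1. By~(\ref{eq:step1}), $\beta_w$ has the same value $\bar\beta$ for all
$w\in X\cup Y$.

Let $z\in N-(X\cup Y)$. There is a number $E\ge r$ such that
\begin{equation} \label{eq:E}
g_{wz}=E\ \text{ for all } w\in X\cup Y,\qquad \Delta_z\le E,\qquad
\Delta_z=E\ \text{ in Case II}.
\end{equation}
In Case~I the first assertion follows from~(\ref{eq:R3}). If $\Delta_z>E$, then $z$ and any
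$y\in Y$ would give a bad square with an entry above $r$.
In Case~II we have $\Delta_w<r$, $\Delta_z\ge r$ and $g_{wz}\ge r$, and the last two numbers
must be equal for the same reason.

{\em Step 3: what a sound cube implies.}
Suppose the cube with top $U+p$ and directions $x\in X$, $y\in Y$ and $z$ is sound.
Up to a constant its sums are
\[
s_x=\Delta_x+\Delta_{yz}+c_{yz},\quad s_y=\Delta_y+\Delta_{xz}+c_{xz},\quad
s_z=\Delta_z+\Delta_{xy}+c_{xy}.
\]
By~(\ref{eq:step1}), $s_z=\Delta_z+g_{xy}+\bar\beta$. By~(\ref{eq:R2}) for $y$ and $z$,
\[
[s_x,\ \Delta_x+E+\bar\beta,\ \Delta_x+\Delta_y+c_{yz}],
\]
and likewise with $x$ and $y$ exchanged.
Let $\gamma=\max(\bar\beta,\beta_z)$ and $\Lambda=r+E+\bar\beta$.
By~(\ref{eq:R1}), $c_{xz},c_{yz}\le\gamma$.

Suppose $\Delta_x+\Delta_y+\gamma<\Lambda$. By~(\ref{eq:transfer}) and~(\ref{eq:E}), each of
$s_x,s_y,s_z$ is then equal to $\Lambda$, or smaller, according as the corresponding entry of
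$(\Delta_x,\Delta_y,g_{xy})$ is equal to $r$, or smaller. The cube would be faulty.
Hence $\Delta_x+\Delta_y+\gamma\ge\Lambda$.
Since $\Delta_x+\Delta_y<2r$, this gives $\gamma>E+\bar\beta-r\ge\bar\beta$. Therefore
\[
\beta_z>\bar\beta\quad\text{and}\quad\kappa:=E+\bar\beta-\beta_z<r .
\]
Neither inequality mentions $x$ or $y$.

{\em Step 4: the squares with top $U-z$.}
Now let $x\in X$ and $y\in Y$ be arbitrary.
By~(\ref{eq:R1}), $c_{xz}=c_{yz}=\beta_z$ and $c_{xy}\le\bar\beta$.
So $\alpha_{xz}=\alpha_{yz}=E-\beta_z$, and~(\ref{eq:R2}) gives
\[
[\Delta_{xz},\Delta_x,\kappa]\quad\text{and}\quad[\Delta_{yz},\Delta_y,\kappa].
\]
With the subscript convention applied to $b$, put
\[
\eta=b_{xyz}-b_{xy}-b_{xz}-b_{yz}+b_x+b_y+b_z-b(U).
\]
The square with top $U-z$ and directions $x,y$ has profile $(\Delta_{xz},\Delta_{yz},g')$, where
$g'=\alpha_{xyz}+\beta_z+c_{xy}+\eta$.
The cube $\face{U-x-y-z+q}{x,z,p}$ has no central bundle, and its soundness reads
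\[
[\alpha_{xyz}+c_{xz}+\eta,\ \alpha_{xy},\ \alpha_{yz}].
\]
Adding $c_{xy}$ to each entry gives $[g',g_{xy},\alpha_{yz}+c_{xy}]$, where the last entry is at
most $\kappa$. Three applications of~(\ref{eq:transfer}) show that
$(\Delta_{xz},\Delta_{yz},g')$, like $(\Delta_x,\Delta_y,g_{xy})$, has one entry equal to $r$ and
two smaller ones. This proves claim~2.
\end{proof}

\section{Covering the squares twice} \label{sec:design}
We now choose cubes in such a way that critical squares, if there were any, would have to
reproduce without end. Let $m=|Q|$, and let $\nu=\binom m2 2^{m-2}$ be the number of squares
of $Q$.

\begin{lemma} \label{le:design}
Fix $t=3^h$, $h\ge1$, and let $m\to\infty$. There are a family $\cM$ of cubes of $Q$ and a
family $\cA$ of squares of $Q$, with
\[
|\cM|\le(1/3+o(1))\,\nu,\qquad|\cA|\le(5/t+o(1))\,\nu,
\]
that have the following property. If $v$ is prepared, $\face{S+p}D$ is sound for every
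$\face SD\in\cM$, and no square of $\cA$ is bad, then no square of $Q$ is bad.
\end{lemma}
We use Pippenger's covering theorem~\cite[Theorem~4.7.1]{AS} in the following form.
Consider $6$-uniform hypergraphs without isolated vertices, and a parameter $d\to\infty$.
Suppose all degrees are below $3d$, all but an $o(1)$ fraction of them are $(1+o(1))d$, and any
two vertices lie in at most one edge. Then the vertex set $V$ can be covered by
$(1+o(1))|V|/6$ edges.
\begin{proof}
{\em The construction.}
Split $Q$ as evenly as possible into $t^2$ classes, indexed by $\mathbb F_3^h\times\mathbb Z_t$.
The first index of an item $x$ is its {\em group}, and the second is its {\em label} $\ell(x)$.
A {\em line} is a set of three distinct groups with sum zero.
Two distinct groups lie on exactly one line.
Let $\varphi(A)\in\{0,\dots,t-1\}$ be the sum modulo $t$ of the labels in $A$.

A square is {\em even} or {\em odd} according to the size of its base.
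The {\em apex} of an even square is its top, and the apex of an odd square is its base.
For $e\in\{0,1\}$, an {\em $e$-cube} is a cube whose base has odd size, whose directions belong
to the three groups of a line, and whose three labels add up to $e$.
Such a cube contains three even squares, whose apex is its top, and three odd squares, whose
apex is its base.

Consider a square with directions in different groups.
The third direction of an $e$-cube containing it must lie in one definite class.
It may be any item of that class inside the base if the square is even, and any item of that
class outside the base if the square is odd.
So the square lies in at most $\lceil m/t^2\rceil$ $e$-cubes.
By the law of large numbers, all but $o(\nu)$ such squares lie in $(1+o(1))m/(2t^2)$ of them.
Two squares lie in at most one common cube.
Pippenger's theorem gives a family $\cM_e$ of at most $(1+o(1))\nu/6$ $e$-cubes that covers
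every square lying in some $e$-cube. Let $\cM=\cM_0\cup\cM_1$.

Put a square in $\cA$ if at least one of the following holds:
\begin{itemize}
\item[(a)] its directions are in the same group;
\item[(b)] one of its directions has label $0$;
\item[(c)] $\varphi$ vanishes on its base or on its top;
\item[(d)] it is left uncovered by $\cM_0$ or by $\cM_1$.
\end{itemize}
The value of $\varphi$ on a random bundle is asymptotically uniform, since the number of its
items of label $1$ is asymptotically uniform modulo $t$.
So (a), (b) and (c) account for at most $(1/t+2/t+2/t+o(1))\nu$ squares, and (d) adds $o(\nu)$.

{\em An extremal square.}
Let $v$ satisfy the assumptions, and suppose there is a bad square.
Then there is a critical one. By~(a), its directions determine a line.
Let $\mu$ take the values $-1,0,1$ on the items of the three groups of this line, one value per
group, and $0$ on all other items. Let $\psi(A)=\sum_{x\in A}\mu(x)$.
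The {\em rank} of a square with apex $V$ is $(\psi(V),\varphi(V),0)$ if the square is even and
$(\psi(V),\varphi(V),1)$ if it is odd.
Among the critical squares with both directions in the groups of our line, take one of
lexicographically least rank, and let $V$ be its apex.

If this square is even, let $e=1$, $\varepsilon=1$, and let $N$ be the set of items of the three
groups that are in $V$.
If it is odd, let $e=0$, $\varepsilon=-1$, and let $N$ be the set of those that are not in $V$.
A cube is {\em at $V$} if $V$ is its top in the first case, and its base in the second.
Lemma~\ref{le:spread} provides $X,Y\subseteq N$.
For $x\in X$ and $y\in Y$ the square with apex $V$ and directions $x,y$ is critical, so it is not
in $\cA$. Hence no group meets both $X$ and $Y$, and no item of $X\cup Y$ has label $0$.
Moreover, this square lies in a cube of $\cM_0$ and in a cube of $\cM_1$.
Both cubes are at $V$, and their third directions are in $N$.

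Call $z\in N-(X\cup Y)$ an {\em exit} if some cube of $\cM$ at $V$ has as directions $z$, an item
of $X$ and an item of $Y$. Let $z$ be an exit and let $x\in X$, $y\in Y$ be arbitrary.
By Lemma~\ref{le:spread} there is a critical square of the opposite parity with directions $x,y$.
Its apex is $V-x-y-z$ in the first case and $V+x+y+z$ in the second.
The minimality of the rank has two consequences.
\begin{enumerate}
\item If $z$ is an exit, then $\varepsilon\,(\mu(x)+\mu(y)+\mu(z))\le0$ for all $x\in X$,
$y\in Y$. Otherwise $\psi$ would decrease.
\item If a cube of $\cM_e$ at $V$ has directions $x\in X$, $y\in Y$ and $z$, then $z\in X\cup Y$.
Otherwise $z$ is an exit, and the new apex has the same value of $\psi$.
In the first case $\varphi$ decreases by one, because $\varphi(V)\ne0$ by~(c).
In the second case $\varphi$ is unchanged and the last entry of the rank decreases.
\end{enumerate}

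{\em The contradiction.}
By consequence~2, $X\cup Y$ meets all three groups.
Everything above is symmetric in $X$ and $Y$. We may therefore assume that $X$ lies in one group
and that $Y$ meets the other two, $G$ and $G'$.
Write $\mu_G$ and $\mu_{G'}$ for the values of $\mu$ on these groups, and choose their names so
that $\varepsilon(\mu_G-\mu_{G'})>0$.

Fix $x\in X$ and let $y\in Y\cap G$. Some cube of $\cM_e$ at $V$ has directions $x,y,y'$, and
$y'\in Y\cap G'$ by consequence~2. Some cube of $\cM_{1-e}$ at $V$ has directions $x,y',y''$.
Here $y''\in G$ and $\ell(y'')=\ell(y)+1-2e$.
The three values of $\mu$ add up to zero, so
\[
\mu(x)+\mu(y)+\mu(y'')=\mu_G-\mu_{G'} .
\]
By consequence~1, $y''$ is not an exit. Hence $y''\in Y\cap G$.
The set of labels of $Y\cap G$ is thus non-empty and closed under adding $1-2e=\pm1$.
It must contain $0$, which was excluded.
\end{proof}

\section{The smallest tests} \label{sec:main}
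It remains to make a valuation prepared at little cost. This is done by an induction over the
subsets of a fixed set of pivots, and gives our main result.

\begin{theorem} \label{the:main}
For every $n\ge3$ there is a family $\cF_n$ of cubes, with
\[
|\cF_n|=(1+o(1))\,\frac{n^2\,2^n}{24}=\frac{2+o(1)}n\binom n3 2^{n-3},
\]
such that a valuation on $n$ items passes $\cF_n$ iff it satisfies {\bf Ultra}, iff it satisfies
{\bf Exchange}. No family of fewer than $((n^2-n-4)2^n+8)/24$ cubes has this property.
\end{theorem}
\begin{proof}
The last claim is Theorem~\ref{the:lower}.
Fix $t=3^h$ and let $n$ be large. Choose disjoint sets $P',P''$ of $t$ items each, and put
$P=P'\cup P''$ and $Q=\Omega-P$. Take $\cM$, $\cA$ and $\nu$ as in Lemma~\ref{le:design}.

For $R\subseteq P$, {\em layer $R$} is the face $\face RQ$.
The {\em copy} in layer $R$ of a face $\face SD$ of $Q$ is $\face{S\cup R}D$.
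For a square $\sigma=\face S{x,y}$ of $Q$ and $p\in P$, write
\[
\sigma(R,p)=\face{S\cup(R\setminus\{p\})}{x,y,p}.
\]
Call $R$ {\em mixed} if $R\cap P'$ and $P''-R$ are both non-empty.
For each $R\ne P''$ choose $p_R$ in the symmetric difference $R\triangle P''$, with
$p_R\in R\cap P'$ if $R$ is mixed. Our family consists of:
\begin{enumerate}
\item all cubes with at least two directions in $P$;
\item the copy in layer $P''$ of a test on $Q$ with at most $\nu$ cubes;
\item for each mixed $R$, the copy of $\cM$ in layer $R$, and $\sigma(R,p_R)$ for all
$\sigma\in\cA$;
\item for each $R\ne P''$ that is not mixed, $\sigma(R,p_R)$ for all squares $\sigma$ of $Q$.
\end{enumerate}
The test in part~2 exists by Theorem~\ref{the:hereditary}: for each top $U$ take the triples
through a fixed element, and note that $\sum_{U\subseteq Q}\binom{|U|}2=\nu$.

Part~1 has $O(t^2n2^n)$ cubes. At most $2^{t+1}$ of the $4^t$ sets $R$ are not mixed, and
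$4^t\nu\le n^22^n/8$. The size of the family is therefore at most
\[
\left(\frac13+\frac5t+2^{1-t}+o(1)\right)\frac{n^2\,2^n}8 .
\]
As $t$ may be arbitrarily large, it is enough to show that the family is a test.

Let $v$ pass it. Let $K_R=\face{R\cap P''}{(R\triangle P'')\cup Q}$ be the smallest face
containing layers $P''$ and $R$. We prove by induction on $|R\triangle P''|$ that every cube in
$K_R$ is sound. This suffices, since $K_{P'}$ contains all bundles.
For $R=P''$ use part~2.

Let $R\ne P''$ and $p=p_R$. Suppose a cube in $K_R$ misses layer $R$.
Then there is some $s\in R\triangle P''$ on which all its bundles disagree with $R$.
The cube lies in $K_{R\triangle\{s\}}$ and is sound by induction.

Next, every $\sigma(R,p)$ is sound. If $R$ is not mixed, this is part~4.
If $R$ is mixed, take $q\in P''-R$ and consider the valuation $A\mapsto v(A\cup(R-p))$ on
$Q+p+q$. It lives on a face of $K_R$, and its central bundles form layer $R$.
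It is prepared, by the previous paragraph and part~1.
Part~3, (\ref{eq:bad}) and Lemma~\ref{le:design} give the claim.

Now let $s\in R\triangle P''$, $s\neq p$, and consider the $4$-face containing $\sigma(R,p)$ and
$\sigma(R,s)$. Of its other six cubes, four have two directions in $P$ and two miss layer $R$.
By Lemma~\ref{le:4face}, $\sigma(R,s)$ is sound.

The only cubes of $K_R$ left are those inside layer $R$. Add the direction $p$ to one of them.
In the resulting $4$-face, six of the other cubes have the form $\sigma(R,p)$ and the seventh
misses layer $R$. Lemma~\ref{le:4face} completes the induction.
\end{proof}

\section{Random tests} \label{sec:random}
By Theorem~\ref{the:isolated}, any $n-3$ conditions may be discarded. By
Theorem~\ref{the:main}, almost all may be discarded if they are chosen with care.
A random choice falls in between.

\begin{theorem} \label{the:random}
Fix a real $\theta$. Put each cube in $\cF$ independently, with probability
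$\pi=\frac12+\frac{\ln n+\theta}n$. As $n\to\infty$, the probability that $\cF$ is a test tends to
$\exp(-e^{-2\theta}/2)$.
\end{theorem}

The proof, in Appendix~\ref{app:random}, shows that an uncovered square is the only likely
obstacle. A similar threshold at $1/2$ governs the topology of random $2$-dimensional cubical
complexes, see Kahle, Paquette and Rold\'an~\cite{KPR}.

\section{Substitutes valuations and valuated matroids} \label{sec:subst}
A valuation is substitutes iff it is submodular and ultra (\cite{RGP} and Theorem~3
of~\cite{L}). Our results shorten this characterization as well, and submodularity allows no
further saving.

\begin{corollary}
If $\cF$ is a test, every submodular valuation that passes $\cF$ is substitutes.
If $\cF$ is not a test, some monotone submodular valuation passes $\cF$ and is not substitutes.
\end{corollary}
\begin{proof}
The first claim is immediate. For the second, take a valuation that passes $\cF$ and is not
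ultra, and add $K|A|(2n-|A|)$ to it. The three sums of each cube change by the same amount.
For large $K$ the result is monotone and submodular.
\end{proof}

Let $2\le k\le n-2$. A real function on all the bundles of size $k$ is a valuated matroid iff it
satisfies the {\em three-term relations}: the middle sums of every $4$-face with base of size
$k-2$ are balanced (see~\cite{JLLO}).
There are $\frac16\binom k2\binom{n-k}2\binom nk$ such relations.

\begin{theorem}
For real functions on the bundles of size $k$, the least number of three-term relations that imply
all the others lies between
\[
\frac{(k-1)(n-k-1)}6\binom nk\qquad\text{and}\qquad\frac{k(n-k)}3\binom nk .
\]
\end{theorem}
\begin{proof}
For the upper bound we use induction on $k$, with $n-k$ fixed. There are no relations for $k=1$.
Let $w$ be the function and fix an item $o$. For $A\subseteq\Omega-o$ put $f(A)=w(A+o)$ if
$|A|=k-1$, and $f(A)=w(A)$ if $|A|=k$.

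The relations with $o$ in the base are those of $f$ on the bundles of size $k-1$, and the induction
takes care of them. The relations with $o$ as a direction say that the cubes of $f$ with a top $U$
of size $k+1$ are sound. By the relations of the first kind,
$f(U-x-y)-f(U-x)-f(U-y)$ satisfies the four-point condition.
By Lemma~\ref{le:partition}, a tight family therefore suffices for each $U$, and it can be chosen
of size $\lceil(k^2-1)/3\rceil\le k^2/3$.
The remaining relations follow by Lemma~\ref{le:4face}. The total is at most
\[
\frac{(k-1)(n-k)}3\binom{n-1}{k-1}+\frac{k^2}3\binom{n-1}{k+1}
\le\left(\frac kn+\frac{n-k}n\right)\frac{k(n-k)}3\binom nk .
\]

For the lower bound fix $T$ of size $k$. The relations involving $w(T)$ correspond to the choices
of $i,i'\in T$ and $j,j'\notin T$. The associated linear forms
$\chi_{ij}+\chi_{i'j'}-\chi_{ij'}-\chi_{i'j}$ span a space of dimension $(k-1)(n-k-1)$.
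If fewer of these relations are retained, some real matrix $\chi$ annihilates the retained forms but
not all the forms. Apply Lemma~\ref{le:minors} with $\lambda_{ij}=\exp\chi_{ij}$.
By Lemma~\ref{le:4face} the resulting valuation satisfies all three-term relations.
Raising its value at $T$ by $1$ violates exactly those for which
$\lambda_{ij}\lambda_{i'j'}\ne\lambda_{ij'}\lambda_{i'j}$, and none of them was retained.
So every $T$ occurs in at least $(k-1)(n-k-1)$ retained relations, each of which involves six
bundles.
\end{proof}

\section{Conclusion and open questions} \label{sec:conclusion}
The {\bf Exchange} property rests on a fraction $(2+o(1))/n$ of the conditions from which it was
originally derived, and this fraction is optimal. Requiring the conditions to remain sufficient on
every subset of the items doubles it. Several questions are left open.
\begin{itemize}
\item What is the exact least size of a test, or at least its second-order term?
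\item Do all tests have a combinatorial description, as the hereditary ones do?
\item Can the gap for valuated matroids, a factor $2+o(1)$ when $k$ and $n-k$ both grow, be closed?
\end{itemize}

\appendix
\section{Technical lemmas} \label{app:lemmas}
Let $d$ be a real function on the unordered pairs of distinct elements of a finite set.
A triple $x,y,z$ is {\em good} if $[d(x,y),d(x,z),d(y,z)]$.
Four distinct elements satisfy the {\em four-point condition} if
\[
[d(w,x)+d(y,z),\ d(w,y)+d(x,z),\ d(w,z)+d(x,y)].
\]

\begin{lemma} \label{le:four}
Consider four elements. If their four triples are good, the four-point condition holds.
If exactly three are good, it fails.
\end{lemma}
\begin{proof}
Suppose all triples are good and $d(w,x)+d(y,z)$ is the unique largest sum, with
$d(w,x)\ge d(y,z)$. Exchanging $w$ and $x$ if needed, we have $d(w,y)\ge d(w,x)$.
Then $d(x,z)<d(y,z)\le d(w,x)$. It follows that $d(x,y)=d(y,z)$ and $d(w,z)=d(w,x)$, so the third
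sum equals the first, a contradiction.

Suppose $x,y,z$ is the only triple that is not good, and let $D$ be the largest of $d(w,x)$,
$d(w,y)$, $d(w,z)$. The three values of $d$ on $x,y,z$ are at most $D$.
If $d(w,x)$, $d(w,y)$, $d(w,z)$ were not all equal, two pairs in $x,y,z$ would join an element that
attains $D$ to one that does not. Both pairs would have the value $D$, and the triple would be
good. So these three numbers are equal, and the three sums are $D+d(y,z)$, $D+d(x,z)$, $D+d(x,y)$.
They are not balanced.
\end{proof}

\begin{lemma} \label{le:partition}
Suppose any four distinct elements of $U$ satisfy the four-point condition, and some triple is not
good. Then $U$ has a partition into three non-empty parts for which no rainbow triple is good.
\end{lemma}
\begin{proof}
Let $D$ be the maximum of $d$. Join $x$ and $y$ when $d(x,y)=D$, and let $Z$ be the set of isolated
elements. If $xy$ is an edge, any third element $z\notin Z$ is adjacent to $x$ or to $y$.
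Otherwise, for an edge $zw$, the sum $d(x,y)+d(z,w)=2D$ would be the unique largest one.
So non-adjacency is an equivalence on $U-Z$, with at least two classes.

Suppose $Z=\emptyset$. A triple that meets two classes has two values $D$ and is good.
A triple inside one class is good by the four-point condition, applied with an element of another
class. This contradicts the assumption, so $Z\ne\emptyset$.
Take as parts one class, the union of the other classes, and $Z$.
Every rainbow triple has exactly one value $D$.
\end{proof}

\begin{lemma} \label{le:square}
For every square $\face S{x,y}$ there is an ultra valuation $u$ with the following properties.
It stays ultra if $u(S+x)$ and $u(S+y)$ are both raised by $1$.
If only $u(S+x)$ is raised by $1$, the faulty cubes are the $n-2$ cubes that contain the square.
\end{lemma}
\begin{proof}
Let $W=\Omega-S-x-y$. For $i=1,2$ let $\delta_i(A)$ be $1$ if $|A\cap\{x,y\}|\ge i$ and $0$
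otherwise. Put
\[
u(A)=\bigl(|A\cap S|+\delta_1(A)\bigr)\bigl(|A\cap W|+\delta_2(A)\bigr)-n\,\delta_2(A).
\]

Consider a cube that does not have both $x$ and $y$ as directions. Each direction is either
{\em left}, raising the first factor by one throughout the cube, or {\em right}, raising the second.
The complementarity of two directions is $1$ if they are of opposite kinds and $0$ otherwise, so the
cube is sound. Suppose $u(S+x)$ occurs in its sums. Then the directions in $S+x$ are left and the
others are right, so the sum containing $u(S+x)$ is smaller by $1$ than the other two.
The cube does not contain $S+y$, and it stays sound. The same holds with $x$ and $y$ exchanged.

In a cube $\face B{x,y,z}$ we have $c_B(x,z)=c_B(y,z)\ge0$ and
\[
c_B(x,y)=|B\cap S|-|B\cap W|+1-n<0,
\]
so the cube is sound. It is affected only if it contains the square. In that case $u(S+x)$ occurs in
one of its two largest sums and $u(S+y)$ in the other. Both claims follow.
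\end{proof}

The next lemma uses the standard construction of valuated matroids from minors~\cite{DW}.

\begin{lemma} \label{le:minors}
Let $\emptyset\ne T\ne\Omega$, and let $\lambda_{ij}>0$ for $i\in T$, $j\notin T$.
There is an ultra valuation $u$, with non-positive integer values, such that for all distinct
$i,i'\in T$ and $j,j'\notin T$:
\begin{enumerate}
\item $u(T)=u(T-i)=u(T+j)=u(T-i+j)=0$;
\item $u(T-i+j+j')=0$ iff $\lambda_{ij}\ne\lambda_{ij'}$;
\item $u(T-i-i'+j)=0$ iff $\lambda_{ij}\ne\lambda_{i'j}$;
\item $u(T-i-i'+j+j')=0$ iff $\lambda_{ij}\lambda_{i'j'}\ne\lambda_{ij'}\lambda_{i'j}$.
\end{enumerate}
\end{lemma}
\begin{proof}
For an $n\times n$ matrix with columns indexed by $\Omega$, let $m(A)$ be the minor on the first
$|A|$ rows and the columns $A$, with $m(\emptyset)=1$. With suitable signs these minors satisfy the
Pl\"ucker identity
\[
m(S+x)m(S+y+z)\pm m(S+y)m(S+x+z)\pm m(S+z)m(S+x+y)=0 .
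\]
Let $\mathbf e_x$ be the unit vectors, let $\rho_i=\mathbf e_i+\sum_{j\notin T}\lambda_{ij}\mathbf e_j$
for $i\in T$, and fix $i_0\in T$. Let $M$ have as rows, in this order, the vectors
$\rho_i-\rho_{i_0}$ for $i\ne i_0$, then $\rho_{i_0}$, then $\sum_{j\notin T}\mathbf e_j$, and then
zero rows. Up to sign, its minors on the seven kinds of bundles in the statement are
\[
1,\ \ 1,\ \ 1,\ \ \lambda_{ij},\ \ \lambda_{ij}-\lambda_{ij'},\ \ \lambda_{ij}-\lambda_{i'j},\ \
\lambda_{ij}\lambda_{i'j'}-\lambda_{ij'}\lambda_{i'j}.
\]
Let $G$ be a Vandermonde matrix with distinct nodes, one per column, and let $\xi$ be an
indeterminate. Every minor $m(A)$ of $M+\xi G$ is a non-zero polynomial, because its coefficient of
$\xi^{|A|}$ is the corresponding minor of $G$.
Let $u(A)$ be minus its order of vanishing at $\xi=0$.
In the identity above the least order is attained at least twice, so $u$ is ultra.
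Finally, $u(A)=0$ iff the corresponding minor of $M$ is non-zero.
\end{proof}

\section{Proof of the threshold} \label{app:random}
We prove Theorem~\ref{the:random}. For large $n$ we have $\pi\ge1/2$.
The expected number of squares contained in no cube of $\cF$ is
\[
\binom n2 2^{n-2}(1-\pi)^{n-2}\longrightarrow e^{-2\theta}/2 .
\]
A square shares a cube with $5(n-2)$ others, and only one cube with each.
The expected number of such pairs in which both squares are uncovered is $O(n2^{-n})$.
By Janson's inequality~\cite[Theorem~8.1.1]{AS}, all squares are covered with probability tending to
$\exp(-e^{-2\theta}/2)$. In view of Theorem~\ref{the:isolated}, it remains to show that the following
event has probability $o(1)$: all squares are covered, and some $v$ that is not ultra passes $\cF$.

Given such a $v$, take $U$ and a partition $X,Y,Z$ as in~(\ref{eq:rainbow}).
Let the parts have sizes $a\le b\le c$, and let $m=|U|$.
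Call a cube {\em missing} if it is not in $\cF$. Faulty cubes are missing.

By Lemma~\ref{le:4face}, each of the $n-3$ $4$-faces through a faulty cube contains another missing
cube. For a given cube this has probability at most $(127/128)^{n-3}$.
Fix $\delta>0$ so small that the number of cubes with top of size below $\delta n$ is
$o((128/127)^n)$. The case $m<\delta n$ then has probability $o(1)$.

Let $m\ge\delta n$. For each $U$ and each partition fix $x\in X$ and $y\in Y$ in advance.
The $abc$ rainbow cubes with top $U$ are missing.
For $w\notin U$ and $z\in Z$, the $4$-face with top $U+w$ and directions $x,y,z,w$ contains a faulty
rainbow cube, the cube $C_w=\face{U-x-y}{x,y,w}$, and six more cubes.
By Lemma~\ref{le:4face}, for each $w\notin U$, either $C_w$ is missing or the following event $E_w$
occurs: for every $z\in Z$, one of those six cubes is missing.

The top of any of the six cubes determines $w$, and its base determines $z$.
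These sets of six are therefore pairwise disjoint. They contain no cube $C_w$ and no cube with top
$U$. So $E_w$ has probability at most $\zeta=(63/64)^{\delta n/3}$, and for large $n$ the whole
configuration has probability at most
\[
2^{-abc}\,(1/2+\zeta)^{n-m}\le2^{1-n-(abc-m)} .
\]

If $b\ge2$, then
\[
abc-m\ge bc-2b-c\ge b(c/2-2)\ge b(\delta n/6-2).
\]
For given $U$ and $b$ there are at most $n^{3b}$ partitions. These cases contribute at most
$2\sum_{b\ge2}(n^32^{2-\delta n/6})^b=o(1)$.

If $a=b=1$, every cube with top $U$ that contains $\face{U-x-y}{x,y}$ is missing.
This square is covered, so some $C_w$ is in $\cF$, and $E_w$ occurs for this $w$.
The probability of the configuration is then at most
\[
2^{-(m-2)}\,n\zeta\,(1/2+\zeta)^{n-m-1}\le16\,n\zeta\,2^{-n}.
\]
There are at most $n^22^n$ choices of $U$, $x$ and $y$, and $n^3\zeta\to0$. \qed

\end{document}
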